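\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hf}{\tfrac12}
\newcommand{\Rout}{\mathcal{R}_{out}}
\newcommand{\Rin}{\mathcal{R}_{in}}

\begin{document}
\title{On the Capacity of Gaussian Partially Cognitive Radios\\ to Within Half a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the real scalar Gaussian interference channel in which the cognitive transmitter knows one part of the legitimate user's message. Chung, Sridharan, Vishwanath and Hwang gave an outer bound for this channel when the interference at the legitimate receiver is weak. Their bound can be arbitrarily far from capacity. A new outer bound is derived here, which is contained in theirs and holds for all channel gains. An achievable region is then shown to lie within half a bit per user of it, for all gains, all powers and every rate of the shared part. The gap is below $0.35$ bit when the cross gain to the cognitive receiver exceeds one in magnitude. For a class of channels with weak interference at the legitimate receiver, an explicit part of the boundary is found exactly.
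\end{abstract}

\section{Introduction}

In overlay cognition, a secondary transmitter uses what it knows of a legitimate user's message to relay that message and to protect its own receiver \cite{DMT}. The two extreme amounts of knowledge are well studied. With none, the model is the interference channel, where the Han--Kobayashi scheme \cite{HK} is within half a bit per real dimension of capacity \cite{ETW}. With full knowledge, capacity is known when the interference at the legitimate receiver is weak \cite{WVA,JV}, and to within half a bit per real dimension in general \cite{RTD}.

Partial knowledge was studied in \cite{MGKS} under strong interference. Chung, Sridharan, Vishwanath and Hwang \cite{CSVH} gave an outer bound under weak interference and an achievable region under mixed interference. (See also \cite{CSVH2}; our comparisons refer to \cite{CSVH}.) Apart from a side constraint on the rates, their Gaussian outer bound is the capacity region with full knowledge, so it does not measure the cost of knowing less.

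The closest constant-gap results concern conferencing transmitters. Wang and Tse \cite{WT} obtain the capacity region with two-way conferencing to within $6.5$ bits per complex symbol, or $3.25$ bits per real dimension. Bagheri, Motahari and Khandani obtain the sum capacity of the symmetric channel with a one-way link to within two bits per real dimension \cite{BMK1}, and the region of the Z channel to within $1.71$ bits per user \cite{BMK2}.

This paper determines the three-dimensional capacity region of the real Gaussian partially cognitive channel to within half a bit per user, for all parameters (Theorem~\ref{thm:gap}). The accuracy known at the two extremes therefore holds for every amount of knowledge. The same gap follows for one-way conferencing. The discrete memoryless bound of \cite{CSVH} is not treated.

Two ideas are needed. First, we read a rate split and a power split off an arbitrary code, using a tangent to its mutual information curve. The resulting outer bound has the Han--Kobayashi form. Its sum constraints have no slack, and the others have slack below $0.331$ bit. The proof integrates two known inequalities along a noise parameter: a genie bound of the kind used in \cite{ETW}, and Courtade's reverse entropy power inequality \cite{Courtade}. Related comparisons of codes with Gaussian signals appear in \cite{BS,PW}, and conditioning on the shared message goes back to \cite{Willems}.

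Second, both transmitters use dirty paper coding \cite{Costa83} against the shared message, as is done for a common state in \cite{KSS,ZJC}. They also bin against a one-dimensional artificial state that is never transmitted. This lets the shared message fill the rate left unused at the legitimate receiver. It plays a role similar to that of imperfect precancellation in \cite{RTD}.

Section II gives the model. Section III proves the outer bound and Section IV the achievable region. Section V compares them, and Section VI concludes.

\section{System Model and Preliminaries}

Logarithms are to base two, $C(x)=\hf\log(1+x)$, $x^+=\max\{x,0\}$, and $[\,\cdot\,]$ is the indicator of a statement. We put
\[
c=\frac{e}{e-1}=1.5819\ldots,\qquad \gamma=\hf\log c=0.3308\ldots
\]
Throughout, $\{i,j\}=\{1,2\}$ when both letters occur, and $S$ is a subset of $\{1,2\}$ with complement $\bar S$. For numbers, $x_S=\sum_{l\in S}x_l$. For random variables, $G_S=(G_l)_{l\in S}$. For a matrix, $K_S$ is the principal submatrix, and $\det K_\emptyset=1$.

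\subsection{Gaussian Partially Cognitive Radio Channel}

The channel is
\[
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
\]
with real gains, independent standard Gaussian noises and average power constraints $P_1,P_2>0$. Write $g_1=a^2$ and $g_2=b^2$. The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. The legitimate codeword $X_1^n$ is a function of $(W_0,W_1)$, and the cognitive codeword $X_2^n$ is a function of $(W_0,W_2)$. Receiver 1 decodes $(W_0,W_1)$ and Receiver 2 decodes $W_2$. The capacity region $\mathcal C$ is the closure of the set of triples achievable with vanishing average error probability. The side constraint $R_1\ge\mu R_0$ of \cite{CSVH} intersects $\mathcal C$ with a half-space, and we do not impose it.

For $R=(R_0,R_1,R_2)$ and $\tau\ge0$, let
\[
R^{(\tau)}=\bigl((R_0+R_1-\tau)^+-(R_1-\tau)^+,\ (R_1-\tau)^+,\ (R_2-\tau)^+\bigr).
\]
In passing from $R$ to $R^{(\tau)}$, each user loses at most $\tau$ bits in total, and the shared rate does not increase.

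\subsection{Gaussian Test Inputs}

A \emph{power split} $(p,q)$ consists of numbers $0\le q_i\le p_i\le P_i$. Let $G_1,G_2,H_1,H_2$ be independent standard Gaussians, and let $\tilde Y_1,\tilde Y_2$ be the outputs for the inputs $\tilde X_i=\sqrt{p_i-q_i}\,G_i+\sqrt{q_i}\,H_i$. Define
\[
I_i(S)=I(H_i,G_S;\tilde Y_i|G_{\bar S})=C(s_i+g_js_j)-C(g_jq_j),
\]
where $s_l=p_l$ for $l\in S$ and $s_l=q_l$ otherwise. Define also
\[
\Lambda(p)=C\Bigl(P_1+b^2P_2+2|b|\sqrt{(P_1-p_1)(P_2-p_2)}\Bigr),\qquad F=\Lambda(p)-C(b^2q_2).
\]
Let $K_i$ be the covariance matrix of $(G_1,G_2)$ given $\tilde Y_i$. It has the form $\mathrm{Id}-v_iv_i^T$ with $|v_i|<1$. Put $D_S=1/\det(K_2)_S$, abbreviated $D_1,D_2,D_{12}$. The chain rule and the form of $K_2$ give
\begin{equation}\label{eq:D}
I_2(S)=I_2(\emptyset)+\hf\log\frac{D_{12}}{D_{\bar S}},\qquad
\delta:=\frac{D_1D_2}{D_{12}}=1-(D_1-1)(D_2-1)\in(0,1].
\end{equation}

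\section{The Outer Bound Region}

For a random vector $V$ in $\mathbb R^n$, let $N(V)=2^{2h(V)/n}/(2\pi e)$, and let $J(V)$ be its Fisher information divided by $n$. The vector $Z$ is standard Gaussian and independent of everything else. We begin with three published facts.

\begin{lemma}\label{lem:known}
Let $X$ take finitely many values in $\mathbb R^n$. Put $u(z)=2^{2I(X;\sqrt zX+Z)/n}$ and $f(v)=N(X+\sqrt vZ)=v\,u(1/v)$. Let $\mmse(z)$ be the minimum mean square error, per coordinate, of $X$ given $\sqrt zX+Z$.
\begin{enumerate}
\item[(a)] (I-MMSE and de Bruijn identities \cite{GSV}.) We have $u'(z)=u(z)\mmse(z)$, $f'(v)=f(v)J(X+\sqrt vZ)$ and $J(\sqrt zX+Z)=1-z\mmse(z)$.
\item[(b)] (Costa \cite{Costa85}.) The function $f$ is concave. Hence so is $u(z)=zf(1/z)$.
\item[(c)] (Courtade \cite{Courtade}.) If $V,V'$ are independent, with smooth densities, finite second moments and finite Fisher information, then $N(V+V')\le N(V)N(V')\bigl(J(V)+J(V')\bigr)$.
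\end{enumerate}
\end{lemma}

All three facts hold conditionally on a finite-valued variable $W$. The conditional versions of $u$, $f$ and $N$ are geometric means over the values of $W$, and those of $\mmse$ and $J$ are arithmetic means. Thus (a) is preserved. So is (b), since a geometric mean of positive concave functions is concave. Part (c) is preserved by Jensen's inequality.

The next lemma replaces arbitrary interference by Gaussian noise with the same variance or the same Fisher information.

\begin{lemma}\label{lem:rev}
Let $X,X',W$ be finite-valued, with $X$ and $X'$ independent given $W$. Let $V=X'+Z'$, where $Z'$ is an independent standard Gaussian vector. Put $u(z)=2^{2I(X;\sqrt zX+Z|W)/n}$ and $s=\frac1n\E|V-\E[V|W]|^2$. Then
\begin{align}
N(X+V|W)&\le c\,s\,u(1/s),\label{eq:rev1}\\
N(X+V|W)&\le c\,N(V|W)\,u\bigl(J(V|W)\bigr).\label{eq:rev2}
\end{align}
\end{lemma}

\noindent{\bf Proof:} Suppose that $\phi\ge0$ and $\phi'+\beta\phi\ge A$ on $(0,1/\beta]$. Multiplying by $e^{\beta t}$ and integrating gives
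\begin{equation}\label{eq:ode}
A\le c\,\beta\,\phi(1/\beta).
\end{equation}
Let $X_z=\sqrt zX+Z$. Data processing and the Gaussian maximum entropy bound give
\[
h(X+V|W)\le I(X;X_z|W)+h(X+V|X_z,W)\le\tfrac n2\log\bigl(2\pi e\,u(z)(\mmse(z)+s)\bigr).
\]
Hence $N(X+V|W)\le u'(z)+su(z)$ for all $z>0$, and \eqref{eq:ode} yields \eqref{eq:rev1}.

Next let $f(v)=v\,u(1/v)$. Lemma~\ref{lem:known}(c), applied to $X+\sqrt vZ$ and $V$, gives for all $v>0$
\[
N(X+V|W)\le N(X+\sqrt vZ+V|W)\le N(V|W)\bigl(f'(v)+J(V|W)f(v)\bigr).
\]
Now \eqref{eq:ode} with $\beta=J(V|W)$ yields \eqref{eq:rev2}. \hfill$\blacksquare$

\begin{definition}
$\Rout$ is the set of nonnegative triples for which there are a power split $(p,q)$ and numbers $r_1,r_2\ge0$ such that, for $i=1,2$,
\begin{align}
R_i-r_i+r_S&\le I_i(S)+\gamma\qquad(S\ne\{1,2\}),\label{eq:o1}\\
R_i+r_j&\le I_i(\{1,2\}),\label{eq:o2}\\
R_0+R_1+r_2&\le F,\label{eq:o3}\\
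R_i&\le\min\{C(p_i),\ r_i+C(q_i)\},\label{eq:o4}\\
r_i+C(g_iq_i)&\le\min\{R_i,\ C(g_ip_i)\}.\label{eq:o5}
\end{align}
\end{definition}

If $g_i>1$, then \eqref{eq:o4} and \eqref{eq:o5} force $q_i=0$ and $r_i=R_i$.

\begin{theorem}\label{thm:out}
For all real $a$ and $b$, $\mathcal C\subseteq\Rout$.
\end{theorem}

\noindent{\bf Proof:} Fix a code of length $n$ and omit the superscript $n$. Given $W_0$, the two codewords are independent. Put
\[
p_i=\tfrac1n\E|X_i-\E[X_i|W_0]|^2,\qquad u_i(z)=2^{2I(X_i;\sqrt zX_i+Z|W_0)/n}.
\]
The function $u_i$ is concave and nondecreasing, with $u_i(0)=1$ and $u_i'(0)=p_i$. Its tangent at $z=g_i$ therefore has the form $m_i(1+q_iz)$, with $m_i\ge1$ and $0\le q_i\le p_i$. Put $r_i=\hf\log m_i$ and $\nu_i=1+g_iq_i$. Then
\begin{equation}\label{eq:tan}
u_i(z)\le\min\{1+p_iz,\ m_i(1+q_iz)\},\qquad u_i(g_i)=m_i\nu_i.
\end{equation}
Since $H(X_i|W_0)\le nR_i$, we also have $u_i\le2^{2R_i}$. This proves \eqref{eq:o5}.

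Let $V_1=aX_1+Z_2$ and $V_2=bX_2+Z_1$, so that $Y_i=X_i+V_j$. Tangency and Lemma~\ref{lem:known}(a) show that the MMSE of $X_j$ at $z=g_j$ is $q_j/\nu_j$. Consequently
\[
N(V_j|W_0)=m_j\nu_j,\qquad J(V_j|W_0)=1/\nu_j.
\]
By Fano's inequality, with $\epsilon_n\to0$,
\[
2^{2(R_i-\epsilon_n)}\le2^{2I(X_i;Y_i|W_0)/n}=\frac{N(Y_i|W_0)}{m_j\nu_j}.
\]
We bound the right side in four ways, using \eqref{eq:tan}.
\begin{itemize}
\item By \eqref{eq:rev2} it is at most $c\,u_i(1/\nu_j)$. This gives \eqref{eq:o1} for $S=\emptyset$ and $S=\{i\}$.
\item By \eqref{eq:rev1}, $N(Y_i|W_0)\le c\,m_i(1+g_jp_j+q_i)$. This gives \eqref{eq:o1} for $S=\{j\}$.
\item By maximum entropy, $N(Y_i|W_0)\le1+p_i+g_jp_j$. This gives \eqref{eq:o2}.
\item Revealing $X_j$ to the receiver shows that it is at most $u_i(1)$. This gives \eqref{eq:o4}.
\end{itemize}
Finally, $\E\langle X_1,X_2\rangle=\E\langle\E[X_1|W_0],\E[X_2|W_0]\rangle$ and $\E|\E[X_i|W_0]|^2\le n(P_i-p_i)$. The Cauchy--Schwarz inequality gives $\hf\log N(Y_1)\le\Lambda(p)$, and so
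\[
R_0+R_1-\epsilon_n\le\tfrac1n\bigl(h(Y_1)-h(V_2|W_0)\bigr)\le F-r_2.
\]
Along a sequence of codes, $(p,q,r)$ stays in a compact set. A convergent subsequence removes the terms $\epsilon_n$. \hfill$\blacksquare$

\begin{remark}
Let $|b|\le1$ and $R\in\Rout$, and define $\alpha$ by $R_2=C(\alpha P_2)$. By \eqref{eq:o4}, $\alpha P_2\le p_2$. With $m_2=2^{2r_2}$, we have $m_2(1+b^2q_2)\ge1-b^2+b^2m_2(1+q_2)$, so \eqref{eq:o4} also gives
\begin{equation}\label{eq:epi}
r_2+C(b^2q_2)\ge C(b^2\alpha P_2).
\end{equation}
Hence $R_0+R_1\le\Lambda(0,\alpha P_2)-C(b^2\alpha P_2)$. This is the bound of \cite[Theorem 2]{CSVH}, where $\beta=1$ is optimal and we restore the factor $\hf$ in the bound on $R_2$.

If $b\ne0$, $\alpha<1$ and $R_1>0$, then $p_1>0$ and the last inequality is strict. In particular, the point singled out in \cite[Lemma 6]{CSVH} is not achievable when $b\ne0$ and $\alpha^o<1$. The difference between the bounds can be unbounded. For $a=1$, $b=0$ and $P_1=P_2=P$, the earlier bound contains $(0,C(P),C(P))$, whereas \eqref{eq:o2} and \eqref{eq:o4} give $R_1+R_2\le C(2P)$.
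\end{remark}

\section{Achievable Region for the Gaussian Channel}

In the next definition, $\hat R$ is the total legitimate rate and $\rho_i$ is the rate of the common part of $W_i$. The surplus $x_i-\rho_i$ enlarges the bins, and $k$ weights the artificial state. Negative rates are allowed because this removes boundary cases in Section V.

\begin{definition}
$\Rin$ is the set of triples $(\hat R^+-\hat R_1^+,\hat R_1^+,\hat R_2^+)$, where $\hat R\ge\hat R_1$ and $\hat R_2$ are real numbers with the following property. For some power split, some $k\in\mathbb R^2$ and some $0\le\rho_i\le x_i$, every $S$ satisfies
\begin{align}
\hat R_1-\rho_1+\rho_S&\le I_1(S),\label{eq:i1}\\
\hat R_2-\rho_2+x_S&\le B(S):=I_2(\emptyset)+\hf\log\frac{\det(K_2+kk^T)_{\bar S}}{\det(K_2+kk^T)},\label{eq:i2}\\
\hat R+\rho_2&\le F+x_S+\hf\log\det(K_1+kk^T)_S.\label{eq:i3}
\end{align}
\end{definition}

\begin{theorem}\label{thm:in}
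For all real $a$ and $b$, $\Rin\subseteq\mathcal C$.
\end{theorem}

\noindent{\bf Proof:} Let $(R_0,R_1,R_2)$ be the triple. Split $W_i$ into a common part of rate $\rho_i'=\min\{\rho_i,R_i\}$ and a private part of rate $R_{ip}=R_i-\rho_i'$. Put $d_1=x_1-\rho_1'$, $d_2=x_2-\rho_2$ and $d_3=0$. Since $R_{ip}+[i\in S]\rho_i'=(\hat R_i-[i\notin S]\rho_i)^+$, the hypotheses imply
\begin{align}
R_{1p}+\rho_S'&\le I_1(S)&&\text{if }R_{1p}+[1\in S]\rho_1'>0,\label{eq:a}\\
R_{2p}+\rho_S'+d_S&\le B(S)&&\text{if }R_{2p}+[2\in S]\rho_2'>0,\label{eq:b}\\
R_0+R_{1p}+\rho_{\bar S}'&\le F+d_S+\hf\log\det(K_1+kk^T)_S&&\text{if }R_0>0.\label{eq:c}
\end{align}
Lower each positive message rate slightly, keeping $d$ fixed. These inequalities become strict. They stay strict when all powers are scaled by a factor slightly below one, so we may assume slack in the power constraints. A message of rate zero takes a single value.

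\textit{Auxiliary variables:} Let $T=(T_0,T_1)$ be two further independent standard Gaussians. Put
\[
X_1=\tilde X_1+\sqrt{P_1-p_1}\,T_0,\qquad X_2=\tilde X_2\pm\sqrt{P_2-p_2}\,T_0,
\]
using the sign of $b$. Then $Y_i=\tilde Y_i+\beta_iT_0$ for constants $\beta_i$, and $\hf\log\Var Y_1=\Lambda(p)$. Write $\E[G_i|\tilde Y_2]=\alpha_i\tilde Y_2$ and set
\[
U_i=G_i+\alpha_i\beta_2T_0+k_iT_1,\qquad i=1,2.
\]
The vector with entries $U_i-\alpha_iY_2=G_i-\alpha_i\tilde Y_2+k_iT_1$ is independent of $Y_2$ and has covariance $K_2+kk^T$. Given $(Y_1,T_0)$, the pair $(U_1,U_2)$ has covariance $K_1+kk^T$. With $h_0=\hf\log2\pi e$, it follows that
\begin{align}
h(U_S|Y_2)&=|S|h_0+\hf\log\det(K_2+kk^T)_S,\label{eq:h2}\\
h(U_S|Y_1)&\ge|S|h_0+\hf\log\det(K_1+kk^T)_S.\label{eq:h1}
\end{align}
Let $Q=\sqrt{q_2}H_2+a\sqrt{q_1}H_1+Z_2$. Then $Y_2-a\sqrt{p_1-q_1}\,U_1-\sqrt{p_2-q_2}\,U_2=Q+\sigma(T)$ for a linear function $\sigma$. Write $\E[H_2|Q]=\alpha_3Q$ and set $U_3=H_2+\alpha_3\sigma(T)$. Then
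\begin{equation}\label{eq:h3}
h(U_3|U_1,U_2,Y_2)\le h(H_2-\alpha_3Q)=h_0-I_2(\emptyset).
\end{equation}
Given $T$, the variables $U_1,U_2,U_3,H_1$ are independent with unit variance. The input $X_1$ is a function of $(T,U_1,H_1)$, and $X_2$ is a function of $(T,U_2,U_3)$. The vector $(T,U_1,U_2,U_3,H_1,Y_1,Y_2)$ has a density, and we write $f$ for the marginal and conditional densities of $n$ independent copies. ``Typical'' means weakly $\epsilon$-typical for all marginals.

\textit{Encoding strategy:} Draw independently a word $T^n(w_0)$ for each $w_0$ and a word $H_1^n(w_0,w_1)$ for each $(w_0,w_1)$. Layers $1$, $2$ and $3$ have one bin for each value of the common part of $W_1$, the common part of $W_2$, and the whole of $W_2$, respectively. A bin of layer $i$ holds
\[
M_i=\bigl\lceil2^{n(I(U_i;T)+d_i+2\epsilon)}\bigr\rceil
\]
independent words drawn from the marginal law of $U_i^n$.

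For each $w_0$ and each bin, we select a word by a variant of the likelihood encoder \cite{SCP}. With $t=T^n(w_0)$, let $L_l=f(u_l|t)/f(u_l)$ for the $l$th word $u_l$ of the bin. Select it with probability $L_l/\max\{M_i,\sum_{l'}L_{l'}\}$, and select nothing with the remaining probability. The selections are independent given the words, and they form part of the code. Each transmitter computes its input from the words that belong to its messages. It sends zero if a selection is empty or its power constraint would fail.

A selection is empty with probability $\E(1-\sum_lL_l/M_i)^+$. Replace $L_l$ by zero when it exceeds $2^{n(I(U_i;T)+\epsilon)}$. Given $t$, the resulting average has variance at most $2^{-n\epsilon}$ and mean at most one. The expectation of that mean tends to one by the law of large numbers. So the probability of an empty selection vanishes.

Each selection probability is at most $L_l/M_i$. Thus, in upper bounds on probabilities, a selected word may be treated as drawn from $f(u|t)$, independently of the words in other positions. In particular, with probability tending to one the transmitted words meet the power constraints and are typical with the outputs.

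\textit{Decoding strategy at legitimate receiver:} The receiver looks for $(w_0',w_1')$, and some bin of layer 2, such that $T^n(w_0')$, $H_1^n(w_0',w_1')$ and the two selected words of layers 1 and 2 are typical with $Y_1^n$.

Suppose first that $w_0'=w_0$ and $w_1'\ne w_1$. Let $S$ be the set of layers in which the bin is wrong. Such a candidate exists only if $R_{1p}+[1\in S]\rho_1'>0$. There are at most $2^{n(R_{1p}+\rho_S')}$ of them. Each is typical with probability at most $2^{-n(I_1(S)-O(\epsilon))}$, because $I(H_1,U_S;Y_1|T,U_{\bar S})=I_1(S)$. These errors vanish by \eqref{eq:a}.

Suppose next that $w_0'\ne w_0$. Now let $S$ be the set of layers in which the candidate selects the very word that was transmitted. This fixes the bins in $S$, leaving at most $2^{n(R_0+R_{1p}+\rho_{\bar S}')}$ candidates. If the candidate is typical, the selection in a layer $i\in S$ has probability at most $L_l/M_i\le2^{-n(d_i-O(\epsilon))}$. The remaining words of the candidate may be treated as an independent copy of $(T,H_1,U_{\bar S})^n$. So the probability for one candidate is at most $2^{-n(E-O(\epsilon))}$, where
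\[
E=d_S+I(T,H_1,U_{\bar S};U_S,Y_1)=d_S+I(T;U_S)+F-I(U_S;Y_1)=d_S+F+h(U_S|Y_1)-|S|h_0.
\]
Here we used $I(T,H_1,U_1,U_2;Y_1)=F$. These errors vanish by \eqref{eq:h1} and \eqref{eq:c}.

\textit{Decoding strategy at cognitive receiver:} The receiver looks for $w_2'$ such that some word of layer 1, and some words in the two bins of $w_2'$, are typical with $Y_2^n$. For $w_2'\ne w_2$ the word of layer 3 is wrong. Let $S\subseteq\{1,2\}$ be the set of other layers with a wrong word. Such a triple exists only if $R_{2p}+[2\in S]\rho_2'>0$. With $S'=S\cup\{3\}$, there are at most $2^{n(R_{2p}+\rho_S')}\prod_{i\in S'}M_i$ triples. Each is typical with probability at most $2^{-n(E'-O(\epsilon))}$, where
\[
E'=\sum_{i\in S'}h(U_i)-h(U_S,U_3|U_{\bar S},Y_2).
\]
Since $I(U_i;T)=h(U_i)-h_0$, equations \eqref{eq:h2} and \eqref{eq:h3} bound the product by $2^{n(R_{2p}+\rho_S'+d_S-B(S)+O(\epsilon))}$. This vanishes by \eqref{eq:b}. \hfill$\blacksquare$

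\section{Conditions of Optimality of Achievable Region}

\subsection{Optimality to Within Half a Bit}

We first give a choice of $k$ and $x$ that is available on every channel.

\begin{lemma}\label{lem:uni}
Let $0<\eta\le1$ and $\rho_1,\rho_2\ge0$. Suppose that
\begin{align}
\hat R_2-\rho_2+\rho_S&\le I_2(S)-C(\eta)\quad\text{for all }S,\label{eq:u1}\\
\hat R+\rho_2&\le F+\hf\log\eta.\label{eq:u2}
\end{align}
Then \eqref{eq:i2} and \eqref{eq:i3} hold for some $k$ and some $x_i\ge\rho_i$.
\end{lemma}

\noindent{\bf Proof:} The matrix $K_2-K_1=v_1v_1^T-v_2v_2^T$ has at most one positive eigenvalue. The same is true of $K_2^{-1/2}(K_2-K_1)K_2^{-1/2}$, whose eigenvalues are at most one. Let $z$ be a unit eigenvector for its largest eigenvalue, and put $w=K_2^{1/2}z$. Then $K_2-K_1\preceq ww^T\preceq K_2$. For $k=\sqrt\eta\,w$ we get $K_1+kk^T\succeq K_2-(1-\eta)ww^T$. The rank-one determinant formula now gives
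\[
\det(K_1+kk^T)_S\ge\eta/D_S,\qquad \det(K_2+kk^T)=(1+\eta)/D_{12}.
\]
In particular $B(S)\ge I_2(S)-C(\eta)$.

Let $t=I_2(\emptyset)-C(\eta)-\hat R_2+\rho_2$. By \eqref{eq:D} and \eqref{eq:u1}, $t\ge0$ and $\rho_S\le t+\hf\log(D_{12}/D_{\bar S})$. Put
\[
x_1=\max\{\rho_1,\hf\log D_1\},\qquad x_2=t+\hf\log D_{12}-x_1.
\]
The bounds for $S=\{1,2\}$ and $S=\{2\}$ give $x_2\ge\rho_2$. The bound for $S=\{1\}$ and $D_1D_2\le D_{12}$ give $x_1\le t+\hf\log(D_{12}/D_2)$. Hence, for all $S$,
\[
\hf\log D_S\le x_S\le t+\hf\log(D_{12}/D_{\bar S}).
\]
The upper bounds give \eqref{eq:i2}. The lower bounds and \eqref{eq:u2} give \eqref{eq:i3}. \hfill$\blacksquare$

\begin{theorem}\label{thm:gap}
For all real $a,b$ and all $P_1,P_2>0$, every $R\in\Rout$ satisfies $R^{(1/2)}\in\Rin$. If $|a|>1$, then also $R^{(\tau_0)}\in\Rin$, where $\tau_0=\hf\log\frac{1+\sqrt5}2<0.35$.
\end{theorem}

\noindent{\bf Proof:} Let $(p,q,r)$ be parameters for $R$ in \eqref{eq:o1}--\eqref{eq:o5}. Unless stated otherwise, we take $\hat R=R_0+R_1-\tau$ and $\hat R_i=R_i-\tau$, with $\tau=\hf$.

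\medskip
\textit{Case 1: $|a|>1$.} Here we allow any $\tau\ge\tau_0$. We have $q_1=0$ and $r_1=R_1$. Take $\rho_1=(R_1-\tau)^+$, $\rho_2=r_2$ and $\eta=(\sqrt5-1)/2$, so that $C(\eta)=-\hf\log\eta=\tau_0>\gamma$.

For $1\in S$, condition \eqref{eq:i1} follows from \eqref{eq:o1} and \eqref{eq:o2}. For $1\notin S$, it follows from $\hat R_1\le\rho_1$ and from $r_2\le I_1(\{2\})$, which is part of \eqref{eq:o5}.

For \eqref{eq:u1} it suffices that $R_2-r_2+\rho_S\le I_2(S)$. If $1\notin S$ or $\rho_1=0$, this follows from \eqref{eq:o4}. Otherwise $\rho_1=r_1-\tau$, and it follows from \eqref{eq:o1} and \eqref{eq:o2}. Finally, \eqref{eq:o3} gives \eqref{eq:u2}, so Lemma~\ref{lem:uni} applies.

\medskip
\textit{Case 2: $|a|\le1<|b|$.} We have $q_2=0$ and $r_2=R_2$. If $R_2\le\hf$, take $\rho=(r_1,0)$ and $k=0$, then take $x_1,x_2$ large and $\hat R_2$ sufficiently negative. So assume $\omega:=2^{2R_2}>2$.

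Replace $q_1$ by $q_1'=8q_1/15$, and take $\rho_1=r_1$, $\rho_2=R_2-\hf\log\frac32$ and $\eta=\frac13$. The replacement leaves $I_1(S)$ unchanged for $1\in S$, and lowers it by at most $\hf\log\frac{15}8$ otherwise. So \eqref{eq:i1} follows from \eqref{eq:o1} and \eqref{eq:o2} for $1\in S$, and from \eqref{eq:o4} for $S=\emptyset$. For $S=\{2\}$ it follows from \eqref{eq:o1}, since $15c/8<3$.

Condition \eqref{eq:u2} is the same as \eqref{eq:o3}. Condition \eqref{eq:u1} reads $\rho_S\le I_2(S)$, and the replacement does not lower $I_2(S)$. Thus $S=\{1\}$ follows from \eqref{eq:o5}, and $S=\{1,2\}$ from \eqref{eq:o2}. For $S=\{2\}$ we need
\begin{equation}\label{eq:case2}
(\tfrac23\omega-1)(1+a^2q_1')\le p_2.
\end{equation}
Let $\nu=1+a^2q_1$, so that $1+a^2q_1'=\frac7{15}+\frac8{15}\nu$. By \eqref{eq:o4}, $\frac23\omega-1\le\frac23p_2$. By $\omega\ge2$ and \eqref{eq:o1},
\[
\tfrac23\omega-1\le1.27\,(\omega/c-1)\le1.27\,p_2/\nu.
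\]
Since $\frac7{15}\cdot\frac23+\frac8{15}\cdot1.27<1$, inequality \eqref{eq:case2} holds, and Lemma~\ref{lem:uni} applies.

\medskip
In the remaining cases $|a|,|b|\le1$. Then $b^2/(1+s+b^2p_2)\le1/(1+a^2s+p_2)$ for all $s\ge0$. Taking $s=p_1$ and $s=q_1$ shows that every power split satisfies
\begin{equation}\label{eq:order}
\Var(G_2|\tilde Y_1)\ge\Var(G_2|\tilde Y_2),\qquad \Var(G_2|G_1,\tilde Y_1)\ge\Var(G_2|G_1,\tilde Y_2).
\end{equation}
Put $m_i=2^{2r_i}$.

\medskip
\textit{Case 3: $|a|,|b|\le1$ and $m_1\le2/c$.} Replace $p_1$ by $q_1$. The new $I_i(S)$ is the old $I_i(S\setminus\{1\})$, and $F$ does not decrease. Both $K_i$ become diagonal with first entry one. Take $k=0$, $\rho_1=x_1=0$, $\rho_2=r_2$ and $x_2=\max\{r_2,\hf\log D_2\}$, with the new $D_2$.

Since $\hat R_1\le R_1-r_1-\gamma$, condition \eqref{eq:i1} follows from \eqref{eq:o1}. Condition \eqref{eq:i2} follows from \eqref{eq:o1} and \eqref{eq:D}. Condition \eqref{eq:i3} follows from \eqref{eq:o3} and \eqref{eq:order}.

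\medskip
\textit{Case 4: $|a|,|b|\le1$ and $m_1>2/c$.} We match the artificial state to the slack at Receiver 2. Define $\lambda_S=2^{2(R_2-r_2+r_S-I_2(S))}$. By \eqref{eq:o1} and \eqref{eq:o2}, $\lambda_\emptyset,\lambda_1,\lambda_2\le c$ and $\lambda_{12}\le1$. By \eqref{eq:D},
\begin{equation}\label{eq:lam}
\lambda_1=\frac{\lambda_\emptyset m_1D_2}{D_{12}},\qquad
\lambda_2=\frac{\lambda_\emptyset m_2D_1}{D_{12}},\qquad
\lambda_{12}=\frac{\lambda_\emptyset m_1m_2}{D_{12}}.
\end{equation}
Therefore
\begin{equation}\label{eq:lam2}
\lambda_1\lambda_2=\delta\lambda_\emptyset\lambda_{12}\le\lambda_\emptyset,\qquad
\lambda_1=\frac{\lambda_{12}D_2}{m_2}\le D_2,\qquad
\delta\lambda_\emptyset=\frac{\lambda_1D_1}{m_1}.
\end{equation}
Set
\[
\theta=\tfrac14\max\{\lambda_\emptyset,\lambda_2\}<\hf,\qquad
\eta=\frac\theta{1-\theta},\qquad
y=\max\Bigl\{1,\frac{\lambda_1}{2(1-\delta\theta)}\Bigr\}.
\]
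We claim that
\begin{equation}\label{eq:claim}
y\lambda_2\le4\theta,\qquad cy\le2.
\end{equation}
The first inequality is clear if $y=1$. Otherwise $y\le\lambda_1$, and it follows from \eqref{eq:lam2}.

The second amounts to $c\lambda_1+4\delta\theta\le4$. If $\lambda_1\le\frac32$, the left side is at most $\frac52c<4$. If $\lambda_1>\frac32$, then \eqref{eq:lam2} gives $4\theta=\lambda_\emptyset$ and $D_2>\frac32$. There are then two possibilities.
\begin{itemize}
\item If $\delta\le0.94$, the left side is at most $c^2+0.94c<4$.
\item If $\delta>0.94$, then \eqref{eq:D} gives $D_1<1.12$. By \eqref{eq:lam2} and $m_1>2/c$, we get $\delta\lambda_\emptyset<0.56c^2$. The left side is then below $1.56c^2<4$.
\end{itemize}
This proves \eqref{eq:claim}.

Take $\rho_1=r_1$ and $\rho_2=r_2+\hf\log y$. Since $cy\le2$, condition \eqref{eq:i1} follows from \eqref{eq:o1} and \eqref{eq:o2}.

Let $k$ be the first column of $K_2$ multiplied by $\sqrt{\eta D_1}$. The principal minors of $K_2+kk^T$ for $\{1\}$, $\{2\}$ and $\{1,2\}$ are
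\[
\frac{1+\eta}{D_1},\qquad\frac{1+\eta(1-\delta)}{D_2},\qquad\frac{1+\eta}{D_{12}}.
\]
Those of $K_1+kk^T$ are at least $\eta/D_1$, $1/D_2$ and $\eta/D_{12}$. The first bound is $k_1^2$, and the second follows from \eqref{eq:order}. For the third, the Schur complement of the first entry is at least that of $K_1$, which is at least $D_1/D_{12}$ by \eqref{eq:order}.

Put $\xi_i=2^{2x_i}$ and $s=2y/\lambda_\emptyset$. Then $\hat R_2-\rho_2=I_2(\emptyset)-\hf\log s$, and $\hat R+\rho_2\le F+\hf\log(y/2)$ by \eqref{eq:o3}. Since $s\ge1$ and $y\le2$, conditions \eqref{eq:i2} and \eqref{eq:i3} hold for $S=\emptyset$. For the other sets, and for $x_i\ge\rho_i$, it suffices that
\begin{align}
\max\Bigl\{m_1,\frac{yD_1}{2\eta}\Bigr\}&\le\xi_1\le s(1-\delta\theta)\frac{D_{12}}{D_2},\label{eq:x1}\\
\max\Bigl\{ym_2,\frac{yD_2}2\Bigr\}&\le\xi_2\le s\frac{D_{12}}{D_1},\label{eq:x2}\\
\frac{yD_{12}}{2\eta}&\le\xi_1\xi_2\le s(1-\theta)D_{12}.\label{eq:x3}
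\end{align}
Choose $\xi_1$ equal to its lower bound in \eqref{eq:x1}, and $\xi_1\xi_2$ equal to its upper bound in \eqref{eq:x3}.

From $\lambda_\emptyset\le4\theta$ we get $y/(2\eta)\le s(1-\theta)$, which gives \eqref{eq:x3}. Together with $D_1\le D_{12}/D_2$ and $\delta\le1$, it also shows that $yD_1/(2\eta)$ obeys the upper bound in \eqref{eq:x1}. For $m_1$ that upper bound reads $\lambda_1\le2y(1-\delta\theta)$, which holds by the definition of $y$.

The upper bound in \eqref{eq:x2} is equivalent to $\xi_1\ge(1-\theta)D_1$, which holds because $y>2\theta$. Finally, $\xi_2$ is the smaller of two numbers, which by \eqref{eq:lam} are
\[
\frac{2y(1-\theta)m_2}{\lambda_{12}}=\frac{2y(1-\theta)D_2}{\lambda_1}
\qquad\text{and}\qquad
\frac{4\theta m_2}{\lambda_2}=\frac{4\theta D_2}{\delta\lambda_\emptyset}.
\]
The first is at least $ym_2$ and at least $yD_2/2$, because $\theta<\hf$, $\lambda_{12}\le1$ and $\lambda_1\le2$. The second is at least $ym_2$ by \eqref{eq:claim}, and at least $D_2\ge yD_2/2$. This proves \eqref{eq:x2} and the theorem. \hfill$\blacksquare$

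\begin{remark}
Suppose instead that the legitimate user has one message $W$ and a noiseless one-way link of capacity $C_{12}$ to the cognitive transmitter. The proof of Theorem~\ref{thm:out} applies with $W_0$ the content of the link, $W_1=W$, $R_0=H(W_0)/n\le C_{12}$ and $R_1=H(W|W_0)/n$. Conversely, a shared message of rate at most $R_0$ can be sent over the link. So the gaps of Theorem~\ref{thm:gap} hold per user for the real Gaussian interference channel with one-way conferencing.
\end{remark}

\subsection{Exact Optimality}

\begin{theorem}\label{thm:exact}
Let $|b|\le1$, $R_1\ge0$ and $0\le R_2\le C(P_2)$. Put $\pi_2=2^{2R_2}-1$ and $\pi_1=(2^{2R_1}-1)(1+b^2\pi_2)$. Suppose that $\pi_1+b^2(P_2-\pi_2)\le P_1$, and that either $a=0$ or $a^2(1+b^2\pi_2)\ge1+\pi_2$. Then $(R_0,R_1,R_2)\in\mathcal C$ if and only if
\[
0\le R_0\le\Lambda(\pi_1,\pi_2)-C(\pi_1+b^2\pi_2).
\]
\end{theorem}

\noindent{\bf Proof:} For achievability, use Theorem~\ref{thm:in} with $p=(\pi_1,\pi_2)$, $q_2=\pi_2$, $k=0$, $\rho_2=x_2=0$, $\hat R=R_0+R_1$ and $\hat R_i=R_i$. If $a=0$, take $q_1=\pi_1$ and $\rho_1=x_1=0$. Otherwise take $q_1=0$ and $\rho_1=x_1=R_1$. Condition \eqref{eq:i1} holds with equality, and \eqref{eq:i3} reads $R_0+R_1\le F$, which is the stated bound. Condition \eqref{eq:i2} is automatic if $a=0$. Otherwise it reduces to $R_1\le C(a^2\pi_1/(1+\pi_2))$, which follows from the hypothesis on $a$.

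For the converse, take $(p,q,r)$ from Theorem~\ref{thm:out}. By \eqref{eq:o4}, $p_2\ge\pi_2$. By \eqref{eq:o2} and \eqref{eq:epi}, $p_1+b^2p_2\ge\pi_1+b^2\pi_2$. Put $u=P_1-\pi_1$ and $v=b^2(P_2-\pi_2)$, and define $u',v'$ in the same way from $p$. Then $v'\le v\le u$ and $u'+v'\le u+v$, so
\[
u'v'\le(u+v-v')v'\le uv.
\]
Hence $\Lambda(p)\le\Lambda(\pi_1,\pi_2)$. Now \eqref{eq:o3} and \eqref{eq:epi} give $R_0+R_1\le\Lambda(\pi_1,\pi_2)-C(b^2\pi_2)$, as required. \hfill$\blacksquare$

\section{Conclusions}

We determined the capacity region of the real Gaussian partially cognitive radio channel to within half a bit per user for all gains and powers, and to within $0.35$ bit when $|a|>1$. The bounds meet under the conditions of Theorem~\ref{thm:exact}. We do not claim that the constants are best possible. An exact description for all gains would include, at $R_0=0$, the capacity region of the Gaussian interference channel.

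\begin{thebibliography}{99}
\bibitem{CSVH} G. Chung, S. Sridharan, S. Vishwanath and C. S. Hwang, ``On the capacity of partially cognitive radios,'' arXiv:0812.4985, 2008.
\bibitem{CSVH2} G. Chung, S. Sridharan, S. Vishwanath and C. S. Hwang, ``On the capacity of overlay cognitive radios with partial cognition,'' {\it IEEE Trans. Inform. Theory}, vol. 58, 2012.
\bibitem{DMT} N. Devroye, P. Mitran and V. Tarokh, ``Achievable rates in cognitive radio channels,'' {\it IEEE Trans. Inform. Theory}, vol. 52, 2006.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' {\it IEEE Trans. Inform. Theory}, vol. 27, 1981.
\bibitem{ETW} R. Etkin, D. Tse and H. Wang, ``Gaussian interference channel capacity to within one bit,'' {\it IEEE Trans. Inform. Theory}, vol. 54, 2008.
\bibitem{WVA} W. Wu, S. Vishwanath and A. Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' {\it IEEE Trans. Inform. Theory}, vol. 53, 2007.
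\bibitem{JV} A. Jovi\v{c}i\'c and P. Viswanath, ``Cognitive radio: An information-theoretic perspective,'' {\it IEEE Trans. Inform. Theory}, vol. 55, 2009.
\bibitem{RTD} S. Rini, D. Tuninetti and N. Devroye, ``Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results,'' {\it IEEE Trans. Inform. Theory}, vol. 58, 2012; arXiv:1010.5806.
\bibitem{MGKS} I. Mari\'c, A. Goldsmith, G. Kramer and S. Shamai, ``On the capacity of interference channels with a partially-cognitive transmitter,'' {\it Proc. IEEE ISIT}, 2007.
\bibitem{WT} I.-H. Wang and D. Tse, ``Interference mitigation through limited transmitter cooperation,'' {\it IEEE Trans. Inform. Theory}, vol. 57, 2011; arXiv:1004.5421.
\bibitem{BMK1} H. Bagheri, A. S. Motahari and A. K. Khandani, ``On the symmetric Gaussian interference channel with partial unidirectional cooperation,'' arXiv:0909.2777, 2009.
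\bibitem{BMK2} H. Bagheri, A. S. Motahari and A. K. Khandani, ``The approximate capacity region of the Gaussian Z-interference channel with conferencing encoders,'' arXiv:1005.1635, 2010.
\bibitem{Courtade} T. A. Courtade, ``A strong entropy power inequality,'' {\it IEEE Trans. Inform. Theory}, vol. 64, 2018.
\bibitem{BS} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' {\it IEEE Trans. Inform. Theory}, vol. 59, 2013.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' {\it IEEE Trans. Inform. Theory}, vol. 62, 2016.
\bibitem{Willems} F. M. J. Willems, ``The discrete memoryless multiple access channel with partially cooperating encoders,'' {\it IEEE Trans. Inform. Theory}, vol. 29, 1983.
\bibitem{Costa83} M. Costa, ``Writing on dirty paper,'' {\it IEEE Trans. Inform. Theory}, vol. 29, 1983.
\bibitem{KSS} Y.-H. Kim, A. Sutivong and S. Sigurj\'onsson, ``Multiple user writing on dirty paper,'' {\it Proc. IEEE ISIT}, 2004.
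\bibitem{ZJC} L. Zhang, J. Jiang and S. Cui, ``Interference channel with state information,'' arXiv:1104.3661, 2011.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\it IEEE Trans. Inform. Theory}, vol. 51, 2005.
\bibitem{Costa85} M. Costa, ``A new entropy power inequality,'' {\it IEEE Trans. Inform. Theory}, vol. 31, 1985.
\bibitem{SCP} E. C. Song, P. Cuff and H. V. Poor, ``The likelihood encoder for lossy compression,'' {\it IEEE Trans. Inform. Theory}, vol. 62, 2016.
\end{thebibliography}
\end{document}
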